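# Complete Identification of Invariant Feature Sets for Causal Domain Adaptation with Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor transfers to an unlabeled domain when the label has the same conditional distribution there, given the chosen features, as in the training data. Finding such an invariant set of features is difficult because invariance cannot be tested without target labels. Magliacane et al. (2018) showed that conditional independence tests sometimes prove invariance even when the causal graph, the latent confounders and the targets of the shift are all unknown. They left the characterization of these cases open and passed each instance to an automated theorem prover. We give the characterization. It consists of two rules about the neighbors of the label, modeled on the witness rules used for local covariate selection. If either rule applies, the tests determine every invariant set. If neither applies, the tests are consistent with a causal graph that has no invariant set at all. The resulting algorithm is sound and complete. For $n$ variables and Markov blankets of size at most $\mu$, it uses $O(n^2+n\mu2^\mu)$ tests and polynomial additional time. We also show that $2^{\mu-3}$ tests can be necessary.

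## 1 Introduction

In unsupervised domain adaptation, features $\mathbf O$ are recorded in a source domain ($C=0$) and a target domain ($C=1$), but the label $Y$ is recorded only in the source. Causal graphs give a simple condition for transfer. If $\mathbf A\subseteq\mathbf O$ separates $C$ from $Y$, then $P(Y\mid\mathbf A,C=1)=P(Y\mid\mathbf A,C=0)$ wherever both sides are defined. We call such a set *invariant*. The set $\{X_1\}$ is invariant in each graph of Figure 1.

> (a) $C\to X_1\to Y\to X_2$
>
> (b) $C'\to X_1\to Y\to X_2\leftarrow C$, with $C\leftrightarrow C'$
>
> (c) $C\to X_1\to Y\to X_2\leftarrow C$
>
> **Figure 1.** The available tests prove that $\{X_1\}$ is invariant in (a) and (b), but not in (c). Graphs (b) and (c) are from Magliacane et al. (2018), and $C'$ is a second context variable.

With a known graph, invariant sets can be read off directly. With labels in every domain, they can be found by testing. Magliacane et al. (2018) studied the case in which neither is available and latent confounders are allowed. They accept a set when it is invariant in every graph that agrees with the tests. Instead of characterizing when this happens, they encode the question for a general logical solver. This scales poorly: Javidian et al. (2021) report that it gave no result in 72 hours on 12 variables.

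Faster methods answer a different question. Javidian et al. (2021) search the Markov blanket of $Y$, but they test $Y$ against the context variables directly, which is impossible for a context that is constant in the labeled data. The invariance criterion of Zhang (2008a) can be applied to the equivalence class of the source graph, but it then accepts no set in Figure 1(a). To our knowledge, neither a complete criterion nor an efficient complete algorithm was known.

Our approach comes from covariate selection. Building on Entner et al. (2013), Li et al. (2025) showed that validity of adjustment, which is also not directly testable, is decided as far as possible by two rules. Their separators are found inside a Markov blanket, and a *witness* variable rules out hidden confounding of an edge. Completeness holds because an edge with no witness can be confounded without changing any test.

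We carry this idea over to domain adaptation, where there are two new obstacles. The label may have descendants. Also, no test concerns the pair $(C,Y)$, so the graphs that agree with the data can fill several Markov equivalence classes. Our contributions are as follows:

1. We give two rules that are together necessary and sufficient for identifying an invariant set. The first rule alone is necessary and sufficient if the shift is allowed to act directly on the label.
2. We prove that identification is all or nothing. The tests either determine every invariant set or cannot establish that one exists.
3. We give a sound and complete algorithm that needs no solver. Its number of tests is optimal in the worst case up to a polynomial factor.

## 2 Preliminaries

### 2.1 Definitions and Notations

**Graph.** An acyclic directed mixed graph (ADMG) has directed and bidirected edges and no directed cycle. A pair of vertices may carry one edge of each kind. An interior vertex of a path or walk is a *collider* if both of its edges have an arrowhead at it. A *collider path* is a path whose interior vertices are all colliders; a single edge counts. A set $\mathbf Z$ *separates* $a,d\notin\mathbf Z$ if every path between them has a non-collider in $\mathbf Z$ or a collider with no descendant in $\mathbf Z$. Two graphs are *equivalent* if they have the same separations.

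An ADMG is *ancestral* if no bidirected edge joins a vertex to one of its ancestors. It is a *maximal ancestral graph* (MAG) if, in addition, every nonadjacent pair has a separator. The *partial ancestral graph* (PAG) of a MAG shows the edge marks shared by all equivalent MAGs.

In a MAG or PAG, an edge $x\to y$ is *visible* if it has a *witness*. This is a vertex $S$, nonadjacent to $y$, with a collider path from $S$ that ends in an arrowhead at $x$ and whose interior vertices are parents of $y$. We call this path a *witness path*.

**Markov Blanket.** The Markov blanket of $a$ within a vertex set $\mathbf R$ consists of the $d\in\mathbf R\setminus\{a\}$ that are not separated from $a$ by $\mathbf R\setminus\{a,d\}$.

**Notations.** We write $An$ and $De$ for ancestors and descendants, and both include the vertex itself. The symbol $a\mathrel{*\!\!\to}d$ means $a\to d$ or $a\leftrightarrow d$. The graph $\mathcal G-C$ is $\mathcal G$ with $C$ deleted.

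### 2.2 Problem Definition

We adopt the setting of Magliacane et al. (2018). The unknown causal graph $\mathcal G$ is an ADMG on $\mathbf O\cup\{C,Y\}$. The indicator $C$ and a known, possibly empty, subset of $\mathbf O$ are *context variables*. All other variables, including $Y$, are *system variables*.

- **(A1)** Every edge between a context and a system variable is directed out of the context. The contexts are pairwise adjacent.
- **(A2)** The pooled distribution is Markov and faithful to $\mathcal G$. Every conditional independence involving $Y$ that holds in the source also holds in the target.
- **(A3)** The edge $C\to Y$ is absent.

**Remark 1.** Magliacane et al. join the contexts by bidirected edges. The type of these edges affects no separation (Lemma 1). We therefore fix an order of the contexts with $C$ first and direct the edges along it. Then no edge has an arrowhead at $C$, and no context has a bidirected edge.

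By (A2), conditional independence tests decide the following statements, which we call *testable*:

- **(T1)** whether $\mathbf Z\cup\{C\}$ separates $a$ and $d$, for $a,d,\mathbf Z$ within $\mathbf O\cup\{Y\}$;
- **(T2)** whether $\mathbf Z$ separates $a$ and $d$, for $a,d,\mathbf Z$ within $\mathbf O\cup\{C\}$.

The statements (T1) are exactly the separation statements of the source graph $\mathcal G-C$.

**Definition 1 (Certified set).** A *model* is an ADMG on $\mathbf O\cup\{C,Y\}$ that satisfies (A1) with the convention of Remark 1. It *fits* if it agrees with $\mathcal G$ on all testable statements. It is *compatible* if it fits and satisfies (A3). A set $\mathbf A\subseteq\mathbf O$ is *invariant* in a model if it separates $C$ and $Y$ there. It is *certified* if it is invariant in every compatible model.

**Task.** Given an oracle for the testable statements, decide whether any set is certified. If so, describe all certified sets.

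## 3 Identifying Invariant Sets

We first state the identification results and then turn them into an algorithm. The proofs are in Appendix C.

### 3.1 Theoretical Results

We will show that exactly one of three scenarios holds.

- $\mathcal S1$. The tests prove (A3) and determine all invariant sets.
- $\mathcal S2$. The tests do not prove (A3), but together with it they determine all invariant sets.
- $\mathcal S3$. Even with (A3), the tests leave open whether an invariant set exists.

Call two variables of $\mathbf O\cup\{Y\}$ *source-adjacent* if they have no separator in $\mathcal G-C$. Call $t\in\mathbf O$ *shifted* if no subset of $\mathbf O$ separates it from $C$, and let $\mathbf T$ be the set of shifted variables. Both notions are testable. We fix *recorded separators*: one separator containing $C$ for each pair in $\mathbf O\cup\{Y\}$ that is not source-adjacent, and one separator $\mathbf Z_v\subseteq\mathbf O$ of $C$ and $v$ for each $v\in\mathbf O\setminus\mathbf T$.

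**Definition 2 (Indirect and direct MAGs).** An *indirect MAG* is a fitting model that is a MAG and whose adjacencies are the source adjacencies and the pairs $\{C,t\}$ with $t\in\mathbf T$. A *direct MAG* is defined in the same way, with the additional edge $C\to Y$.

Every fitting model has the same invariant sets as some indirect or direct MAG (Lemma 6). All direct MAGs are equivalent (Lemma 2), whereas indirect MAGs need not be. Our main structural result says that any disagreement between indirect MAGs already shows up inside the single class of direct MAGs.

**Theorem 1 (Reduction to one equivalence class).** *Suppose that two indirect MAGs are not equivalent. Then every indirect MAG is equivalent to an indirect MAG in which all children of $Y$ are shifted. Adding $C\to Y$ to the latter gives a direct MAG.*

**Example 1.** Let $t,v,w,Y$ be pairwise adjacent. Let $\mathcal M$ have the directed edges $C\to t\to Y\to v$ and $t\to v$. Let $\mathcal M'$ have $C\to t\to v$ and $Y\to w$. All remaining edges among the four variables are bidirected. The two graphs agree on all tests, with $\mathbf T=\{t\}$, and $Y$ has an unshifted child in each. Every invariant set of $\mathcal M$ contains $t$, and none of $\mathcal M'$ does. For $\mathcal M$, the equivalent graph promised by Theorem 1 is obtained by changing $Y\to v$ to $Y\leftrightarrow v$.

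The first rule covers scenario $\mathcal S1$.

**Theorem 2 ($\mathcal R1$: a witness below the label).** *Suppose that no direct MAG exists. Then no fitting model contains $C\to Y$, and all fitting models have the same invariant sets. One of these sets is $\mathbf Z_v$, for some unshifted $v$ that is source-adjacent to $Y$.*

The intuition is that a change in $Y$ would be passed on to a child of $Y$. An unshifted child therefore stands in for the missing label.

**Example 2.** In Figure 1(a), $\mathbf T=\{X_1\}$ and $\mathbf Z_{X_2}=\{X_1\}$. A direct MAG would need $X_2\mathrel{*\!\!\to}Y$, since $Y\notin\mathbf Z_{X_2}$. It would then need $Y\to X_1$, since $\{Y,C\}$ separates $X_1$ and $X_2$. But then the path through $C,X_1,Y,X_2$ is open given $X_1$. Thus $\mathcal R1$ applies, and the certified sets are $\{X_1\}$ and $\{X_1,X_2\}$.

When direct MAGs exist, let $\mathcal P^+$ be the graph showing the edge marks that they all share. The second rule covers scenario $\mathcal S2$.

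**Theorem 3 ($\mathcal R2$: witnesses for shifted neighbors).** *Suppose that a direct MAG exists. Suppose also that, for every shifted system variable $t$ adjacent to $Y$, the edge between $t$ and $Y$ in $\mathcal P^+$ either (i) has an arrowhead at $t$, or (ii) is a visible edge $t\to Y$. Then all compatible models have the same nonempty family of invariant sets.*

In case (i), $t$ is known not to cause $Y$. In case (ii), $t$ is known to be an unconfounded cause. These are the two conclusions that Li et al. (2025) draw about a treatment, now required of each shifted neighbor of the label.

**Example 3.** In Figure 1(b), the only shifted neighbor of $Y$ is $X_2$. Adding $C\to Y$ gives a direct MAG. In every direct MAG, $Y$ is a collider between $C$ and $X_1$ and a non-collider between $X_1$ and $X_2$. Hence $Y\to X_2$ is in $\mathcal P^+$, and $\mathcal R2$ applies.

It remains to show that no further rule is needed.

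**Theorem 4 (Completeness).** *If neither $\mathcal R1$ nor $\mathcal R2$ applies, there are two compatible models that differ only in one edge $t\leftrightarrow Y$. One has an invariant set and the other has none.*

**Example 4.** In Figure 1(c), adding $X_1\leftrightarrow Y$ changes no testable statement and leaves no invariant set.

**Corollary 1 (All or nothing).** *The following are equivalent:*

1. *$\mathcal R1$ or $\mathcal R2$ applies.*
2. *Some set is certified.*
3. *Every compatible model has an invariant set.*

*When they hold, the certified sets are exactly the invariant sets of $\mathcal G$. If (A3) is dropped, then some set is invariant in all fitting models if and only if $\mathcal R1$ applies.*

### 3.2 The WSIS Algorithm

The **W**itness **S**earch for **I**nvariant **S**ets (WSIS) algorithm has two steps. It first finds the recorded separators inside Markov blankets. It then checks the two rules without further tests.

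The second step uses a polynomial-time routine, Realize (Lemma 8). Its input is a skeleton and a proposed separator for each nonadjacent pair. It returns a model that is a MAG with that skeleton and those separators, or reports that none exists.

**Algorithm 1 (WSIS).**

1. Find the Markov blankets of all variables in $\mathcal G-C$, both within $\mathbf O\cup\{Y\}$ and within $\mathbf O$.
2. Search their subsets to obtain the source adjacencies, $\mathbf T$ and the recorded separators.
3. Run Realize on the direct skeleton with the recorded separators.
4. If it returns a MAG $\mathcal N$, check $\mathcal R2$.
   - If $\mathcal R2$ holds, return $\mathcal N$ without $C\to Y$ (scenario $\mathcal S2$).
   - Otherwise, return "no set is certified" (scenario $\mathcal S3$).
5. If it returns no MAG, go through the unshifted $v$ that are source-adjacent to $Y$. For each, run Realize on the indirect skeleton, with the recorded separators and with $\mathbf Z_v$ for the pair $(C,Y)$. Return the first MAG found (scenario $\mathcal S1$).

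Let $n=|\mathbf O|+1$, and let $\mu$ be the size of the largest blanket in line 1.

**Theorem 5 (Soundness and completeness of WSIS).** *Assume (A1)–(A3) and oracle tests. If no set is certified, WSIS says so. Otherwise it returns a MAG whose separators of $C$ and $Y$ are exactly the certified sets, and the parents of $Y$ in this MAG form one such set. WSIS uses $O(n^2+n\mu2^\mu)$ tests, and after line 2 it runs in time polynomial in $n$.*

*Moreover, given any $\mathbf A\subseteq\mathbf O$, one can then decide in polynomial time whether $\mathbf A$ is invariant in all, in some but not all, or in none of the compatible models.*

The last three outcomes are the three possible answers of the theorem prover of Magliacane et al. (2018).

**Complexity of Algorithm.** The bound does not depend on the number of shifted variables, and it is quadratic in $n$ for bounded blankets. Its exponential factor cannot be removed. Nor can $\mu$ be replaced by the size of the blanket of $Y$ alone.

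**Theorem 6 (Lower bound).** *Let $\mu\ge3$. Every deterministic algorithm that decides whether some set is certified makes at least $2^{\mu-3}$ tests on some instance in which $|\mathbf O|=\mu$, all blankets have size at most $\mu$, and the blanket of $Y$ has size one.*

## 4 Limitations and Future Work

Our results assume oracle tests, and we report no experiments. With finite samples the test results may conflict, and a practical version of WSIS will have to weigh them. Completeness is relative to the statements (T1) and (T2), so parametric assumptions or other constraints on the distribution may still help in scenario $\mathcal S3$. Using an invariant set for prediction also requires its source distribution to cover its target support. Finally, we treat one label and acyclic graphs without selection bias. Several variables missing from the target would create several untestable pairs, and Theorem 1 does not address that case.

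## 5 Conclusion

Two rules characterize when labeled source data and unlabeled target data identify an invariant feature set in the presence of latent variables. When they apply, they identify all such sets. They can be checked by a search inside Markov blankets followed by a polynomial-time computation.

## Appendix A. Related Work

**Methods with Known Causal Structure.** Zhang (2008a) characterizes invariance given a PAG and the intervention targets. Xiang (2026) characterizes stable blankets in graphs with hidden variables. Kostin et al. (2026) study the finite-sample value of candidate invariant sets derived from full or partial causal knowledge. We determine how much of this knowledge the unlabeled target data supply.

**Methods without Known Causal Structure.** Rojas-Carulla et al. (2018) assume that invariance across labeled sources extends to the target. Mooij et al. (2020) learn a graph over contexts and system variables when every variable is measured in every context. Partly overlapping measurements can be handled by enumerating graphs or by logical solvers (Tillman and Spirtes, 2011; Hyttinen et al., 2014), without a polynomial guarantee.

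Magliacane et al. (2018) observe in a footnote that a suitable independence between $C$ and a descendant of $Y$ can rule out $C\to Y$. Rule $\mathcal R1$ is the exact condition for ruling out this edge, and Theorem 2 shows that it also determines the invariant sets. The edge changes in our proof of Theorem 1 are modeled on those of Zhang and Spirtes (2005). Their theorem connects equivalent graphs, whereas ours compares graphs that are not equivalent.

## Appendix B. More Details of Notations and Definitions

A walk from $a$ to $d$ is *open* given $\mathbf Z$ if its non-colliders lie outside $\mathbf Z$ and its colliders lie in $An(\mathbf Z\cup\{a,d\})$. Every vertex of such a walk lies in $An(\mathbf Z\cup\{a,d\})$.

A walk $(a,q_1,\dots,q_m,b,d)$ with $m\ge0$ is *discriminating* for $b$ if $a$ and $d$ are distinct and nonadjacent, and every $q_i$ is both a collider on the walk and a parent of $d$. The case $m=0$ is an unshielded triple. The *status* of $b$ is whether it is a collider on the walk.

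We use the following known facts.

**(F1)** A set $\mathbf Z$ separates $a$ and $d$ if and only if no walk between them is open given $\mathbf Z$. This is the augmentation criterion of Richardson (2003), stated for walks.

**(F2)** The following are immediate from (F1).

- (a) If $\mathbf W$ contains $a,d$ and is closed under ancestors, then $\mathbf W\setminus\{a,d\}$ separates them if and only if no collider path inside $\mathbf W$ joins them.
- (b) If some subset of $\mathbf R$ separates $a$ and $d$, then so does $(\mathbf R\cap An(a,d))\setminus\{a,d\}$.
- (c) A separator $\mathbf Z$ remains a separator when vertices of $An(\mathbf Z\cup\{a,d\})\setminus\{a,d\}$ are added.
- (d) In a model, a separator of $a,d\ne C$ remains a separator when $C$ is added.

**(F3)** For an ADMG $\mathcal H$ and a vertex set $\mathbf R$, there is a MAG over $\mathbf R$ with the same separations and ancestor relations within $\mathbf R$. Its adjacent pairs are those with no separator in $\mathbf R$ (Richardson and Spirtes, 2002). When $\mathbf R$ contains all vertices, we call it the MAG of $\mathcal H$.

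**(F4)** If two MAGs with the same skeleton are not equivalent, then some path is discriminating for a vertex $b$ in both, and the status of $b$ differs (Spirtes and Richardson, 1997).

**(F5)** In a MAG, if $a$ and $d$ are nonadjacent, then a subset of the Markov blanket of $a$ separates them. When $d$ is outside the blanket, the blanket itself does. Otherwise this is Theorem 1 of Xie et al. (2024), restated as Lemma 1 by Li et al. (2025).

**(F6)** From the skeleton of a MAG and one separator per nonadjacent pair, the FCI orientation rules compute its PAG, and an equivalent MAG can be constructed from the PAG (Zhang, 2008b). This takes polynomial time (see Claassen et al., 2013).

**(F7)** Suppose that the edge between $x$ and $y$ in a PAG has no arrowhead at $x$ and is not a visible edge $x\to y$. Then some MAG in the class has an invisible edge $x\to y$ (Perković et al., 2018, in the proof that amenability is necessary).

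## Appendix C. Proofs

### C.1 Auxiliary Lemmas

**Lemma 1.** *Let $\mathbf B_0\subseteq\mathbf B$ be vertex sets of an ADMG such that every edge between $\mathbf B$ and its complement is directed out of $\mathbf B_0$. Change the edges inside $\mathbf B$, keeping the graph acyclic. If $\mathbf B_0$ is pairwise adjacent before and after, then no separation among the vertices outside $\mathbf B\setminus\mathbf B_0$ changes.*

*Proof.* Take an open path in either graph that meets $\mathbf B$. Its first and last vertices in $\mathbf B$ belong to $\mathbf B_0$. Each is an endpoint or has a tail on the edge that leaves $\mathbf B$. If they are distinct, replace the part between them by a single edge of the other graph. The remaining colliders and their descendants lie outside $\mathbf B$, so the resulting path is open in the other graph. Paths that avoid $\mathbf B$ are unaffected for the same reason. ∎

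**Lemma 2.** *Let $(a,q_1,\dots,q_m,b,d)$ be a discriminating walk in a MAG $\mathcal M$.*

- *(a) Every separator of $a$ and $d$ contains all $q_i$. It contains $b$ if and only if $b$ is a non-collider.*
- *(b) Let a MAG $\mathcal M'$ have the same skeleton and share a separator of $a,d$ with $\mathcal M$. If all $q_i$ are colliders on the walk in $\mathcal M'$, then $b$ has the same status in both graphs.*

*In particular, two MAGs with the same skeleton and a common separator for each nonadjacent pair are equivalent.*

*Proof.* (a) Let $\mathbf Z$ be a separator. If $q_1,\dots,q_{i-1}\in\mathbf Z$, then the walk $(a,q_1,\dots,q_i,d)$ is open unless $q_i\in\mathbf Z$. So all $q_i$ are in $\mathbf Z$, and the full walk must be blocked at $b$.

(b) Suppose that $q_1,\dots,q_{i-1}$ are parents of $d$ in $\mathcal M'$. Then $(a,q_1,\dots,q_i,d)$ is discriminating for $q_i$ in $\mathcal M'$. The common separator contains $q_i$, so $q_i$ is a non-collider on this walk, which gives $q_i\to d$. By induction the full walk is discriminating in $\mathcal M'$, and (a) applies in both graphs.

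The last claim follows from (a) and (F4). ∎

**Lemma 3.** *Let two ADMGs have the same separations within $\mathbf R$, and let $a,d\in\mathbf R$ have a separator in $\mathbf R$. Let $\mathbf W^*$ be the smallest subset of $\mathbf R$ that contains $a,d$ and is closed under taking ancestors in $\mathbf R$ in either graph. Then $\mathbf W^*\setminus\{a,d\}$ separates $a$ and $d$.*

*Proof.* Start from the separator in (F2b). Apply (F2c) in the two graphs alternately until the set stops growing. ∎

The next lemma is essentially due to Zhang (2008a). We prove the form that we need.

**Lemma 4.**

- *(a) If $x\to y$ is invisible in a MAG $\mathcal M$, then adding $x\leftrightarrow y$ changes no separation.*
- *(b) If an ADMG $\mathcal H$ has a bidirected path from $x$ to $y$ inside $An(y)$, then its MAG has an invisible edge $x\to y$.*

*Proof.* (a) Ancestors do not change, so by (F3) it suffices to show that nonadjacent pairs remain separable. Otherwise some nonadjacent $a,d$ are joined by a collider path inside $An(a,d)$ that uses the new edge. Name the endpoints so that $x$ comes before $y$. If $a=x$, using $x\to y$ instead gives such a path in $\mathcal M$, which is impossible.

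So the path begins $a=u_0\mathrel{*\!\!\to}u_1\leftrightarrow\cdots\leftrightarrow u_k=x$ with $k\ge1$. Take the smallest $j\ge0$ such that $u_{j+1},\dots,u_k$ are all parents of $y$. By invisibility, $u_j$ is adjacent to $y$. The edge is not $y\to u_j$, since $u_j\mathrel{*\!\!\to}u_{j+1}\to y$ and $\mathcal M$ is ancestral. If $j\ge1$, it is not $u_j\to y$ either. Passing directly from $u_j$ to $y$ therefore gives a collider path in $\mathcal M$ inside $An(a,d)$, a contradiction.

(b) The bidirected path is open given every set, so $x\to y$ is in the MAG. Suppose that this edge has a witness $S$. Each edge of the witness path, say between $p$ and $q$, corresponds to a collider path of $\mathcal H$ inside $An(p,q)$. If the edge has an arrowhead at $q$, so does this path, because a tail at $q$ would imply $q\in An(p)$. Concatenate these paths with the bidirected path. The result is a walk from $S$ to $y$ whose interior vertices are all colliders in $An(S,y)$. It is open given every set, although $S$ and $y$ are nonadjacent in the MAG. ∎

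**Lemma 5.** *Let $\mathcal H$ be a model in which source-adjacent pairs have no separator, $C\to t$ for all $t\in\mathbf T$, and all recorded separators are valid. Then $\mathcal H$ fits.*

*Proof.* The MAGs of $\mathcal H-C$ and $\mathcal G-C$ have the same skeleton and common separators. Lemma 2 gives agreement on (T1).

Now consider the two MAGs over $\mathbf O\cup\{C\}$. By (F2d), a separable pair in $\mathbf O$ has a separator containing $C$, and agreement on (T1) makes it a common separator. In both MAGs, $C$ is adjacent exactly to $\mathbf T$, and the sets $\mathbf Z_v$ are common separators. Lemma 2 gives agreement on (T2). ∎

**Lemma 6.** *Let $\mathcal H$ fit, and obtain $\tilde{\mathcal H}$ by adding all missing edges $C\to t$ with $t\in\mathbf T$. Then $\tilde{\mathcal H}$ fits and has the same invariant sets as $\mathcal H$. Its MAG is indirect if $\mathcal H$ has an invariant set, and direct otherwise.*

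*Proof.* For $t\in\mathbf T$, take a path $\pi_t$ of $\mathcal H$ from $C$ to $t$ that is open given $(\mathbf O\cap An(t))\setminus\{t\}$. Its interior lies in $An(t)$. Hence its only possible non-collider is $Y$, and it ends with an arrowhead at $t$.

Let $\mathbf Z\subseteq\mathbf O$, and consider a path of $\tilde{\mathcal H}$ from $C$ to some $u$ that is open given $\mathbf Z$. Only its first edge $C\to t$ can be new. Since $t\in An(\mathbf Z\cup\{u\})$, replacing that edge by $\pi_t$ gives an open walk in $\mathcal H$. Thus the invariant sets and the separators $\mathbf Z_v$ are preserved. The graph $\mathcal H-C$ is unchanged, so $\tilde{\mathcal H}$ fits by Lemma 5.

By (F2d) and (F3), the MAG of $\tilde{\mathcal H}$ has the claimed skeleton. To see that it is a model, let a context $k$ be adjacent in it to a system variable $x$. Take a collider path of $\tilde{\mathcal H}$ from $k$ to $x$ inside $An(k,x)$. The last context on this path has a tail on the next edge, so it must be $k$. The next vertex is a system variable in $An(k,x)$, and hence in $An(x)$. So the edge of the MAG is $k\to x$. ∎

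**Lemma 7.**

- *(a) If a model has $Y\to v$, then every $\mathbf Z\subseteq\mathbf O$ that separates $C$ and $v$ is invariant.*
- *(b) If all children of $Y$ in an indirect MAG are shifted, then adding $C\to Y$ gives a direct MAG.*
- *(c) Deleting $C\to Y$ from a direct MAG gives an indirect MAG. In any indirect MAG, the parents of $Y$ form an invariant set.*

*Proof.* (a) An open walk from $C$ to $Y$ would extend along $Y\to v$ to an open walk from $C$ to $v$.

(b) The new graph is ancestral, and separators containing $C$ are unaffected. Suppose that a path from $C$ to some unshifted $v$ is open given $\mathbf Z_v$. It must start with $C\to Y$.

- If it continues with $Y\to t$, replace these two edges by $C\to t$.
- Otherwise $Y$ is a collider, so it has a child $t\in An(\mathbf Z_v\cup\{v\})$. Replace $C\to Y$ by $C\to t\leftarrow Y$.

Either way we get an open walk in the original graph, a contradiction. So all recorded separators remain valid. The new graph is therefore a MAG, and it fits by Lemma 5.

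(c) Consider an ancestral model in which $C$ and $Y$ are nonadjacent. A path between them that is open given the parents of $Y$ has its interior in $An(Y)$. The vertex next to $Y$ is then a parent and a non-collider, which blocks the path. So the parents form an invariant set. Deleting an edge preserves all separations, and Lemma 5 completes the proof. ∎

**Lemma 8.** *Fix a skeleton on $\mathbf O\cup\{C,Y\}$ and a proposed separator for each nonadjacent pair. Let $\mathfrak N$ be the set of models that are MAGs with this skeleton and these separators. In polynomial time one can decide whether $\mathfrak N$ is empty. If it is not, one can find a member and the marks shared by all members. Moreover, (F7) holds for $\mathfrak N$ and these marks when $x$ is a system variable.*

*Proof.* For $\mathcal N\in\mathfrak N$, form $\mathcal N^\circ$ by adding two nonadjacent vertices $\alpha,\beta$ as parents of all contexts. By Lemma 1, separations among the old vertices are unchanged. The empty set separates $\alpha$ and $\beta$, and the set of all contexts separates each of them from each system variable. Thus all graphs $\mathcal N^\circ$ are MAGs with the same known skeleton and separators, and they are equivalent.

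Conversely, let $\mathcal L$ be any MAG equivalent to them. Each context $k$ is a collider on $(\alpha,k,\beta)$, and it is a non-collider on $(\alpha,k,x)$ for every system neighbor $x$. Hence $k\to x$ in $\mathcal L$. By Lemma 1, deleting $\alpha,\beta$ and restoring the fixed edges among the contexts gives a member of $\mathfrak N$.

Neither operation changes an edge that has a system endpoint. A witness path into a system variable uses only such edges. So the shared marks on these edges, and (F7), carry over from the class of $\mathcal N^\circ$ to $\mathfrak N$.

Realize runs the procedure of (F6) on the extended input, stopping at its polynomial time bound. It removes $\alpha,\beta$ as above and checks membership in $\mathfrak N$, which takes polynomial time. The check succeeds exactly when $\mathfrak N$ is nonempty. ∎

### C.2 Proof of Theorem 1

We begin with two properties of non-equivalent indirect MAGs.

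**Lemma 9.** *Let $\mathcal M$ and $\mathcal M'$ be non-equivalent indirect MAGs.*

- *(a) Some path $(C,q_1,\dots,q_m,b,Y)$ is discriminating for $b$ in both. In one graph $b$ is a collider on it, and in the other $b\to Y$. No set is invariant in both graphs.*
- *(b) If $Y\to v$ in $\mathcal M$ and $v\notin\mathbf T$, then no vertex of $An_{\mathcal M}(v)\setminus\{Y\}$ is a descendant of $Y$ in $\mathcal M'$.*

*Proof.* (a) Take the path given by (F4). By Lemma 2(a), its endpoints have no common separator. Every nonadjacent pair other than $\{C,Y\}$ has a recorded one, so the endpoints are $C$ and $Y$. Since $C$ has no parents, we may write the path in the stated direction. Where $b$ is a non-collider, either $b\to Y$, or $m\ge1$ and $b\to q_m\to Y$. The latter also forces $b\to Y$.

(b) By (F2b), $\mathbf Z=(\mathbf O\cap An_{\mathcal M}(v))\setminus\{v\}$ separates $C$ and $v$ in $\mathcal M$, and hence in $\mathcal M'$. By Lemma 7(a), it is invariant in $\mathcal M$. By (a), $\mathcal M'$ then has a walk from $C$ to $Y$ that is open given $\mathbf Z$. If $Y\in An_{\mathcal M'}(\mathbf Z\cup\{v\})$, appending the edge between $Y$ and $v$ gives an open walk, whatever the status of $Y$. This is a contradiction. ∎

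*Proof of Theorem 1.* Let $\mathcal M$ be an indirect MAG, and fix an indirect $\mathcal M'$ that is not equivalent to it. Among the indirect MAGs equivalent to $\mathcal M$, choose one that minimizes, in this order:

- $\Phi_1$, the number of bidirected edges other than those joining $Y$ to an unshifted variable;
- $\Phi_2$, the number of unshifted children of $Y$.

Call this graph $\mathcal M$. By Lemma 7(b), it suffices to show that $\Phi_2=0$. Suppose not. Choose an unshifted child $v$ of $Y$ that has no other unshifted child of $Y$ as an ancestor.

**Step 1: the edge $Y\to v$ is the only directed path from $Y$ to $v$ in $\mathcal M$, and it is visible.**

Another directed path would start with $Y\to t$ for some $t\in\mathbf T\cap An_{\mathcal M}(v)$. Then $C\to t\leftarrow Y\to v$ would be open given $\mathbf Z_v$, which is impossible.

Suppose that $Y\to v$ is invisible. Add $Y\leftrightarrow v$ and then delete $Y\to v$. By Lemma 4(a), all separations survive. The new graph is ancestral, since no directed path from $Y$ to $v$ remains. By Lemma 2, it is an indirect MAG equivalent to $\mathcal M$. It has the same $\Phi_1$ and a smaller $\Phi_2$, a contradiction.

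**Step 2: let $x\in An_{\mathcal M}(v)$ and $s\ne Y$. If $x\leftrightarrow s$ in $\mathcal M$ and $x\to s$ in $\mathcal M'$, then $x=Y$ and $s\notin\mathbf T$.**

Suppose instead that $x\ne Y$ or $s\in\mathbf T$. Then the edge $x\leftrightarrow s$ is counted by $\Phi_1$. The sets $An_{\mathcal M}(x)$ and $De_{\mathcal M}(s)$ are disjoint. Form $\hat{\mathcal M}$ by directing every bidirected edge between these sets from the first to the second.

A directed path that enters $De_{\mathcal M}(s)$ cannot leave it. So the only change in ancestry is that all of $An_{\mathcal M}(x)$ become ancestors of all of $De_{\mathcal M}(s)$. It follows that $\hat{\mathcal M}$ is an ancestral model with a smaller $\Phi_1$. We reach a contradiction by showing that it is a MAG equivalent to $\mathcal M$.

Let $a,d$ be nonadjacent, and put $\mathbf W=An_{\hat{\mathcal M}}(a,d)$. This set is closed under ancestors in both graphs. Every collider path of $\hat{\mathcal M}$ is also one of $\mathcal M$. By (F2a) and Lemma 2, it is enough to show that $\mathcal M$ has no collider path $\pi$ between $a$ and $d$ inside $\mathbf W$.

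This is clear if $s\notin An_{\mathcal M}(a,d)$, because then $\mathbf W=An_{\mathcal M}(a,d)$. So assume $s\in An_{\mathcal M}(a,d)$, which gives $\mathbf W=An_{\mathcal M}(a,d,x)$, and suppose that $\pi$ exists.

*Case 1: $a,d\ne C$.* Apply Lemma 3 to $\mathcal M-C$ and $\mathcal M'-C$. The set $\mathbf W^*$ contains $s$. It therefore contains $x$, and so all of $\mathbf W\setminus\{C\}$. The path $\pi$ avoids $C$, so it is open given $\mathbf W^*\setminus\{a,d\}$. This contradicts Lemma 3.

*Case 2: $\{a,d\}=\{C,Y\}$.* The interior of $\pi$ lies in $An_{\mathcal M}(v)$. Hence $\pi$ followed by $Y\to v$ is open given $\mathbf Z_v$, a contradiction.

*Case 3: $\{a,d\}=\{C,w\}$ with $w\in\mathbf O\setminus\mathbf T$.* Apply Lemma 3 to $\mathcal M$ and $\mathcal M'$ with $\mathbf R=\mathbf O\cup\{C\}$. Then $\mathbf Z=\mathbf W^*\setminus\{C,w\}$ separates $C$ and $w$ in both graphs, and $s\in\mathbf W^*$. If $x\ne Y$, then $x\in\mathbf W^*$ and $\pi$ is open given $\mathbf Z$, a contradiction.

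So $x=Y$. Then $s\in\mathbf T$, which gives $s\ne w$ and $s\in\mathbf Z$. Since $\pi$ is not open, it has a collider outside $An_{\mathcal M}(\mathbf W^*)$. Let $z$ be the one nearest to $w$. It is an ancestor of $Y$, and a directed path from $z$ to $Y$ avoids $\mathbf W^*$. Follow $\pi$ from $w$ to $z$, and then follow this directed path. The result is a walk from $w$ to $Y$ that is open given $\mathbf Z\cup\{C\}$.

This connection is of type (T1), so $\mathcal M'$ also has a walk from $Y$ to $w$ that is open given $\mathbf Z\cup\{C\}$. Prefix it with $C\to s\leftarrow Y$. Since $s\in\mathbf Z$ and $Y\notin\mathbf Z$, we obtain a walk of $\mathcal M'$ from $C$ to $w$ that is open given $\mathbf Z$. This contradiction completes Step 2.

**Step 3: locating the witness.**

By Step 1, $Y\to v$ has a witness path in $\mathcal M$. Take a shortest one, $(S=u_0,u_1,\dots,u_k,Y)$, where $k\ge0$. The path $(u_0,\dots,u_k,Y,v)$ is discriminating for $Y$, which is a non-collider on it. So every separator of $S$ and $v$ in $\mathcal M$ contains $Y$. In particular $S\ne C$, because $Y\notin\mathbf Z_v$.

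The set $(An_{\mathcal M'}(S,v)\cup\{C\})\setminus\{S,v\}$ separates $S$ and $v$ in $\mathcal M'$, and hence in $\mathcal M$. It therefore contains $Y$. Lemma 9(b) gives $Y\notin An_{\mathcal M'}(v)$. Using that lemma once more, we conclude that

$$Y\in An_{\mathcal M'}(S),\qquad S\notin An_{\mathcal M}(v).\tag{1}$$

By the second statement, the first edge of the witness path is not directed out of $S$. So every edge of that path is bidirected in $\mathcal M$.

**Step 4: $k\ge1$ is impossible.**

Suppose $k\ge1$. We show that the witness path is also bidirected in $\mathcal M'$. Consider first the edge between $u_i$ and $u_{i+1}$ for $i<k$. Step 2 excludes a tail at any of $u_1,\dots,u_k$. A tail at $u_0$ would, by (1), make $u_1$ a descendant of $Y$ in $\mathcal M'$, contrary to Lemma 9(b). So these edges are bidirected. Lemma 9(b) also excludes $Y\to u_k$.

Suppose that $u_k\to Y$ in $\mathcal M'$. Then $k\ge2$, since otherwise (1) would make $u_1$ an ancestor of $S$ although $u_1\leftrightarrow S$. Let $j<k$ be the largest index such that $u_j$ is not a parent of $Y$ in $\mathcal M$. It exists by (1). The vertex $u_j$ is not adjacent to $Y$, because the two remaining edge types are also impossible in $\mathcal M$:

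- $u_j\leftrightarrow Y$ would give a shorter witness path.
- $Y\to u_j$ contradicts Step 1 if $j\ge1$. If $j=0$, it gives $u_1\to Y\to u_0$ although $u_0\leftrightarrow u_1$.

Thus $(u_j,\dots,u_k,Y)$ is discriminating for $u_k$ in $\mathcal M$, and $u_k$ is a collider on it. By Lemma 2(b), it is also a collider in $\mathcal M'$. This contradicts $u_k\to Y$.

So the whole witness path is bidirected in $\mathcal M'$. Lemma 2(b), applied to $(u_0,\dots,u_k,Y,v)$, now gives $Y\to v$ in $\mathcal M'$. This contradicts Lemma 9(b).

**Step 5: $k=0$ is impossible.**

Here $S\leftrightarrow Y$ in $\mathcal M$, and (1) gives $Y\to S$ in $\mathcal M'$. By Step 2, $S\notin\mathbf T$. With Lemma 9(b), we have two nonadjacent unshifted variables $S,v$ such that

$$S\mathrel{*\!\!\to}Y\to v\ \text{ in }\mathcal M,\qquad v\mathrel{*\!\!\to}Y\to S\ \text{ in }\mathcal M'.$$

We will use only this configuration and the non-equivalence of the two graphs. Both are symmetric under exchanging $(\mathcal M,v)$ with $(\mathcal M',S)$. We may therefore assume that the vertex $b$ of Lemma 9(a) has $b\to Y$ in $\mathcal M$ and is a collider in $\mathcal M'$. By Lemma 9(b), $b\leftrightarrow Y$ in $\mathcal M'$. These edges show that $b\ne v$ and $b\ne S$.

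The status of $Y$ differs between the two graphs on each of $(b,Y,v)$ and $(b,Y,S)$. By Lemma 2(b), $b$ is adjacent to both $v$ and $S$. We now determine two edges of $\mathcal M'$.

- The set $(\mathbf O\cap An_{\mathcal M'}(v))\setminus\{v\}$ separates $C$ and $v$ in both graphs. It is invariant in $\mathcal M$ by Lemma 7(a), so it contains $b$ by Lemma 2(a). Thus $b\in An_{\mathcal M'}(v)$. Since $b\leftrightarrow Y$, this rules out $v\to Y$, and so $v\leftrightarrow Y$.
- The set $(\mathbf O\cap An_{\mathcal M'}(S))\setminus\{S\}$ is invariant in $\mathcal M'$ by the same reasoning. It omits $b$ by Lemma 2(a), which rules out $b\to S$. Also, $S\to b$ would make $Y$ an ancestor of $b$. So $b\leftrightarrow S$.

Hence $v\leftrightarrow Y\leftrightarrow b\leftrightarrow S$ is a collider path of $\mathcal M'$ inside $An_{\mathcal M'}(v,S)$. The nonadjacent pair $v,S$ then has no separator in the MAG $\mathcal M'$, a contradiction.

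Steps 4 and 5 cover all cases, so $\Phi_2=0$. ∎

### C.3 Proof of Theorem 2

Since no direct MAG exists, Lemma 6 shows that every fitting model has the invariant sets of some indirect MAG. In particular it has an invariant set, so it does not contain $C\to Y$. By Theorem 1, all indirect MAGs are equivalent. By Lemma 7(b), $Y$ has an unshifted child $v$ in any one of them. By Lemma 7(a), $\mathbf Z_v$ is invariant. ∎

### C.4 Proof of Theorem 3

We first show that every compatible model $\mathcal H$ has an invariant set. If it has none, then neither does $\tilde{\mathcal H}$ from Lemma 6. By (F2a), $\tilde{\mathcal H}$ has a collider path from $C$ to $Y$ with interior in $An(Y)$. By (A3) and acyclicity, this path has the form $C\to t\leftrightarrow\cdots\leftrightarrow Y$. Here $t$ is a shifted system variable. The MAG of $\tilde{\mathcal H}$ is direct, and by Lemma 4(b) it has an invisible edge $t\to Y$. This contradicts both (i) and (ii).

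By Lemma 6, it remains to show that all indirect MAGs are equivalent. Suppose not. By Theorem 1, there are non-equivalent indirect MAGs that become direct MAGs $\mathcal N,\mathcal N'$ when $C\to Y$ is added. Take the path $(C,q_1,\dots,q_m,b,Y)$ of Lemma 9(a) for these two indirect MAGs.

**Case 1: $m=0$.** Then $b$ is a shifted system variable. Its mark on the edge to $Y$ is a tail in one of $\mathcal N,\mathcal N'$ and an arrowhead in the other. So neither (i) nor (ii) holds.

**Case 2: $m\ge1$.** Then $q_1$ is shifted. It has a bidirected edge in the graph where $b$ is a collider, so it is a system variable. Since $q_1\to Y$, condition (ii) must hold. Thus $\mathcal N$ and $\mathcal N'$ share a witness path from some $S$ into $q_1$. Continue it along $(q_1,\dots,q_m,b,Y)$. The resulting walk is discriminating for $b$ in both graphs, and the status of $b$ differs. This contradicts Lemma 2(a), because $S$ and $Y$ have a recorded separator. ∎

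### C.5 Proofs of Theorem 4 and Corollary 1

If neither rule applies, then a direct MAG exists and some shifted system variable $t$ adjacent to $Y$ violates both (i) and (ii). By Lemmas 5 and 8, some direct MAG $\mathcal N$ has an invisible edge $t\to Y$. Let $\mathcal M$ be $\mathcal N$ without $C\to Y$. By Lemma 7(c), $\mathcal M$ is compatible and has an invariant set.

Let $\mathcal H$ be $\mathcal M$ with $t\leftrightarrow Y$ added. By Lemma 4(a), the recorded separators are valid in $\mathcal N$ with $t\leftrightarrow Y$ added, and hence in its subgraph $\mathcal H$. By Lemma 5, $\mathcal H$ is compatible. Since $t\to Y$, the path $C\to t\leftrightarrow Y$ is open given every set. So $\mathcal H$ has no invariant set, which proves Theorem 4.

For Corollary 1, Theorems 2 and 3 show that statement 1 implies statement 2. They also show that the certified sets are then the invariant sets of $\mathcal G$. Statement 2 clearly implies statement 3, and Theorem 4 shows that statement 3 implies statement 1. Finally, the proof of Theorem 2 does not use (A3). If $\mathcal R1$ fails, a direct MAG is itself a fitting model with no invariant set. ∎

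### C.6 Proof of Theorem 5

**Tests.** Line 1 uses $O(n^2)$ tests of type (T1). If $d$ is outside the blanket of $a$, that line has already found a separator. Otherwise (F5) reduces the search to subsets of the blanket of $a$. This costs $O(n\mu2^\mu)$ tests in total.

For $v\in\mathbf O$, consider its blanket in $\mathcal G$ within $\mathbf O\cup\{C\}$. It consists of the blanket of $v$ in $\mathcal G-C$ within $\mathbf O$, and possibly $C$. By (F3) and (F5), at most $2^\mu$ tests of type (T2) either find $\mathbf Z_v$ or prove that $v$ is shifted.

**Correctness and time.** By Lemma 5, the possible outputs of line 3 are direct MAGs, and those of line 5 are indirect MAGs. By Lemma 8, lines 3 and 4 decide both rules. If $\mathcal R2$ holds, line 4 returns an indirect MAG by Lemma 7(c). If $\mathcal R1$ holds, Theorem 2 ensures that some call in line 5 succeeds. In both cases the output is compatible, so its invariant sets are the certified sets by Theorems 2 and 3. Lemma 7(c) gives the claim about the parents of $Y$. If neither rule holds, Theorem 4 justifies the output. There are at most $n$ calls to Realize.

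**A given set.** The output shows whether $\mathbf A$ is invariant in all compatible models. By Lemma 6, it is invariant in at least one exactly when it is invariant in some indirect MAG. One more call to Realize, with $\mathbf A$ as the separator of $C$ and $Y$, decides this. ∎

### C.7 Proof of Theorem 6

Let $\mathbf O=\mathbf R\cup\{a,d,t\}$ with $|\mathbf R|=\mu-3$, and let $C$ be the only context. Define the following graphs.

- $\mathcal G_0$ is a complete directed acyclic graph on $\mathbf O\cup\{C\}$, with $C$ first and $t$ last, together with $t\to Y$.
- For $\mathbf Z\subseteq\mathbf R$, $\mathcal G_{\mathbf Z}$ is built in the same way from the order $C,\mathbf Z,a,d,\mathbf R\setminus\mathbf Z,t$, and then the edge $a\to d$ is deleted.

All these graphs have the stated blanket sizes. In each, a variable of $\mathbf O\setminus\{t\}$ is separated from $Y$ exactly when the conditioning set contains $t$. The only other testable separation is that of $a$ and $d$ in $\mathcal G_{\mathbf Z}$, and it holds exactly for the conditioning set $\mathbf Z\cup\{C\}$. A single test, even one between sets of variables, therefore distinguishes $\mathcal G_0$ from at most one $\mathcal G_{\mathbf Z}$.

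For $\mathcal G_{\mathbf Z}$, Lemma 7(b) gives a direct MAG. In every direct MAG, $t$ is a collider on $(a,t,d)$ and a non-collider on $(a,t,Y)$. So $t\to Y$ is visible in $\mathcal P^+$, and $\{t\}$ is certified by $\mathcal R2$.

For $\mathcal G_0$, move $t$ to the position just after $C$ in the order and add $t\leftrightarrow Y$. This changes no testable statement and leaves no invariant set. So nothing is certified.

An algorithm that makes fewer than $2^{\mu-3}$ tests on $\mathcal G_0$ receives the same answers on some $\mathcal G_{\mathbf Z}$. It is therefore wrong on one of the two. ∎
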